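# The Lifetime of a Demonstration in Apprenticeship Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Abbeel and Ng (2005) showed that a learner given a teacher's demonstrations can match the teacher by repeatedly fitting a model to all of its data and exploiting that model. Their algorithm then stops. We ask how long the performance lasts if the learner keeps going, so that the demonstrations become a vanishing fraction of the data. For linearly parameterized dynamics the answer has three cases. With a correct model class and exact planning, it lasts forever. With planning accurate to $\eta$, its worst-case lifetime is a tower of exponentials of height $\Theta(1/\eta)$. With model error $\zeta>0$ as well, the lifetime is $(2+\eta/\zeta)^{\Theta(1/(\eta+\zeta))}$ times the number of demonstrations. The guarantees come from treating the learner's own past as its teacher, and the matching examples have a one-dimensional state.

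## 1. Introduction

A common way to control an unknown system is to record a teacher, fit a model, run a policy that is nearly optimal for the model, add the new data, and repeat. Abbeel and Ng (2005) proved that this loop reaches the teacher's performance in polynomial time with no deliberate exploration. Their version exits once the teacher has been matched. A deployed learner, however, may go on refitting in the hope of doing better. Can further practice destroy what the teacher taught, and if so, how soon?

In a finite MDP their Lemma 5 settles the matter: the model evaluates the teacher accurately whatever data arrive later. For linearly parameterized dynamics, their Theorem 9 needs a number of demonstrations that grows with the number of iterations. Later analyses also let the supply of outside data grow with the run. Ross and Bagnell (2012), who allow model error, draw half of each iteration's data from a fixed exploration distribution (see also Vemula et al., 2023). Song et al. (2023) take an offline data set as large as the online one, and warn of catastrophic forgetting if its share vanishes. These arguments all keep the fit accurate on the teacher's distribution. In our setting, with $N$ demonstrations, that approach covers $e^{O(N)}$ trials if the model class is correct, and $O(N/\zeta^2)$ trials if it has error $\zeta$.

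We show that performance lasts far longer than this. Scale returns to $[0,1]$, and call the *lifetime* the first time at which the average utility of all trials so far is more than $1/40$ below the teacher's. For small planning error $\eta$, small model error $\zeta$ and sufficiently large $N$, the worst-case lifetime is, with high probability:

| Errors | Lifetime |
|---|---|
| $\eta=\zeta=0$ | infinite |
| $\eta>0,\ \zeta=0$ | $\exp(\exp(\cdots\exp(N)))$, with $\Theta(1/\eta)$ exponentials |
| $\zeta>0$ | $N\,(2+\eta/\zeta)^{\Theta(1/(\eta+\zeta))}$ |

The second row is the setting of Abbeel and Ng, whose planner has a fixed tolerance. There the loss after $t$ trials grows at most like $\eta\log^* t$. Yet the learner can end up playing essentially the worst policy forever, however many demonstrations it was given.

It is well known that greedy learners can stall at a suboptimal policy (Lai & Robbins, 1982; Slivkins, Xu & Zuo, 2025). Our question is whether they can lose a level already reached. Under Gaussian noise, least squares estimates converge under any feedback rule for almost every true parameter (Sternby, 1977; Kumar, 1990), but exceptional parameters exist (Nassiri-Toussi & Ren, 1994). We show that, with exact planning, average utility converges for every parameter.

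Several of our ideas have precedents. Comparing a learner with its predecessors resembles the improvement principle of social learning (Banerjee & Fudenberg, 2004). Our tower example uses a controlled version of an example of Lai and Wei (1982), who bias a regression slope by feeding past noise into the inputs. Our example with model error is a spiral-down effect of the kind studied by Cooper, Homem-de-Mello and Kleywegt (2006). Frick, Iijima and Ishii (2023) show that slight misspecification can ruin long-run learning. To our knowledge, the lifetimes in the table are new.

## 2. Preliminaries

A *trial* is a trajectory $x_0,u_0,\dots,x_H$ of states and inputs, with $x_0$ drawn from a known distribution. Its *return* is a known function of the trajectory with values in $[0,1]$, such as a normalized sum of rewards. The *utility* of a policy is its expected return. Policies may be randomized and time dependent. A policy is *$\eta$-optimal* if no policy has utility higher by more than $\eta$.

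We write $a\lesssim b$ for $a\le cb$. Here and throughout, $c$ is an absolute constant that may change between appearances. The $m$-fold iterate of $\exp$ is $\exp^{(m)}$, and $\log^*t$ is the number of logarithms needed to bring $t$ to at most 1. The standard normal distribution function is $\Phi$.

The next lemma turns prediction error into evaluation error. A closely related form appears in Kakade et al. (2020). Appendix A gives a proof.

**Lemma 1** (Simulation Lemma). *Consider the systems $x_{h+1}=f(x_h,u_h)+w_h$ and $x_{h+1}=\hat f(x_h,u_h)+w_h$, with IID noise $w_h\sim\mathcal N(0,\sigma^2I)$. Let $X=\sigma^{-2}\sum_{h<H}\|(\hat f-f)(x_h,u_h)\|^2$. The utilities of a policy $\pi$ in the two systems differ by at most*
$$\tfrac32\sqrt{\mathrm E_{f,\pi}\min\{1,X\}}.$$

We also use three standard inequalities. The first two are Ville's inequality applied to an exponential supermartingale.

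- **(I1)** Let $X_r\in[0,1]$ be adapted, with conditional means $\mu_r$. With probability at least $1-\delta$, for all $t$, $\sum_{r\le t}\mu_r\le2\sum_{r\le t}X_r+2\log\frac1\delta$.
- **(I2)** Let $w_r$ be standard normal given the past, and let $a_r$ be predictable. For $x,y>0$, the probability that $|\sum_{r\le t}a_rw_r|\ge x+y\sum_{r\le t}a_r^2$ for some $t$ is at most $2e^{-2xy}$.
- **(I3)** (Abbasi-Yadkori, Pál & Szepesvári, 2011, Theorem 1.) With the same noise, let $z_r$ be predictable vectors and $V_t=\lambda I+\sum_{r\le t}z_rz_r^\top$. With probability at least $1-\delta$, for all $t$, $\|V_t^{-1/2}\sum_{r\le t}w_rz_r\|^2\le\log\det(V_t/\lambda)+2\log\frac1\delta$.

## 3. Problem description

States lie in $\mathbb R^{n_S}$ and inputs lie in the unit ball of $\mathbb R^{n_{\mathcal A}}$. The true system is
$$x_{h+1}=A\phi(x_h)+Bu_h+\Delta(x_h,u_h)+w_h,\qquad w_h\sim\mathcal N(0,\sigma^2I).$$
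The noise level $\sigma$ and the feature map $\phi:\mathbb R^{n_S}\to\mathbb R^{n_S}$ are known, and $\|\phi\|\le1$. The matrices $A,B$ are unknown.

The term $\Delta$ is absent from the learner's model. We assume $\|\Delta\|\le\zeta\sigma/\sqrt H$ for some $\zeta\in[0,1]$. By Lemma 1, omitting it changes no utility by more than $\frac32\zeta$. The case $\zeta=0$ gives the dynamics studied by Abbeel and Ng.

Let $\Theta=[A\ B]$ and $z=(\phi(x),u)$. The regressor $z$ has dimension $d=n_S+n_{\mathcal A}$, and $\Theta$ has $p=n_Sd$ entries. We write $U(\pi)$ for utility in the true system.

## 4. Algorithm

We study the algorithm of Abbeel and Ng without its exit test. It has a regularization weight $\lambda>0$ and a batch size $k$, which for convenience divides $N$.

1. Record $N$ trials of the teacher's policy $\pi_T$, and set $t=N$.
2. Let $\Theta_t$ minimize $\sum\|x_{h+1}-\Theta'z_h\|^2+\lambda\|\Theta'\|_F^2$ over $\Theta'$. The sum covers every transition in the first $t$ trials.
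3. Obtain from a planner a policy that is $\eta$-optimal for the model $x_{h+1}=\Theta_tz_h+w_h$.
4. Run that policy for $k$ trials, increase $t$ by $k$, and return to step 2.

The planner may use any rule to choose among the $\eta$-optimal policies. We call $N,N+k,\dots$ the *refit times*. Let $\pi_r$ be the policy used in trial $r$, and for $r>N$ let $\tau(r)<r$ be the refit time at which it was chosen. We track
$$\bar U_t=\frac1t\sum_{r\le t}U(\pi_r),\qquad\text{so that }\ \bar U_N=U(\pi_T).$$

## 5. Main theorems

For $\delta\in(0,1)$, define
$$L(t)=\log\frac{3ptH(1+1/\lambda)}{\delta},\qquad \Gamma(t)=pL(t)+\frac{\lambda\|\Theta\|_F^2}{\sigma^2},\qquad \Lambda(t)=(k+\Gamma(t))\,d\,L(t).$$

**Theorem 2.** *Fix any system, teacher and planner as above. With probability at least $1-\delta$, all refit times $s\le t$ satisfy*
$$\bar U_s-\bar U_t\ \lesssim\ \sqrt{\frac{\Lambda(s)}s}+(\eta+\zeta)\left(1+\log^*t-\log^*s+\frac{\log(t/s)}{\log(2+\eta/\zeta)}\right).\tag{1}$$
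*The last fraction is taken to be $0$ when $\zeta=0$.*

Taking $s=N$ compares the learner with the teacher. Larger $s$ shows that later gains are retained in the same way. No excitation or identifiability condition is needed, and the dimension does not multiply $\eta$ or $\zeta$.

**Corollary 3.** *Let $\eta=\zeta=0$.*

*(i) With probability at least $1-\delta$, we have $\bar U_t\ge U(\pi_T)-c\sqrt{\Gamma(N)/N}$ at every refit time $t\ge dN^2$.*

*(ii) Almost surely $\bar U_t$ has a limit $U_\infty$, and $\frac1t\sum_{r\le t}|U(\pi_r)-U_\infty|\to0$.*

Thus $\tilde O((p+\lambda\|\Theta\|_F^2/\sigma^2)/\epsilon^2)$ demonstrations keep the long-run loss below $\epsilon$ for a run of unlimited length.

The next two theorems show that both growing terms in Eqn. (1) are necessary.

**Theorem 4.** *There is a fixed system with $\zeta=0$, $n_S=H=1$, $n_{\mathcal A}=2$ and a reward depending only on the state, whose utilities fill $[\Phi(-1),\Phi(1)]$, with the following property. Fix $\eta\in(0,\frac12]$, $\delta$, $\lambda$, $k$, and any teacher whose input has nonsingular covariance. For every sufficiently large $N$ there is an $\eta$-optimal planner such that, with probability at least $1-\delta$,*
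$$U(\pi_r)\le\Phi(-1)+\eta\qquad\text{for all }r>\exp^{(2\lceil7/\eta\rceil)}(N).$$

**Theorem 5.** *Fix $\zeta\in(0,\frac1{10}]$ and $\eta\in[0,\frac1{10}]$. There is a system with $n_S=n_{\mathcal A}=H=1$ and constant $\Delta$, an optimal teacher, and an $\eta$-optimal planner that sees only the fitted model, with the following property. For $N\ge9\lambda$, with probability at least $1-2e^{-\zeta^2N/200}$,*
$$U(\pi_r)\le U(\pi_T)-\tfrac1{20}\qquad\text{for all }r>N(2+\eta/\zeta)^{72/(\eta+\zeta)}.$$
*If $\eta<\zeta$, the planner is exact.*

These results give the table in Section 1. Theorem 2 with $s=N$ bounds the lifetimes from below. (For the third row, note that $\log^*t-\log^*N\le1$ when $t\le e^N$.) Theorems 4 and 5 bound them from above, since the average $\bar U_t$ reflects the decline within a constant factor more trials.

The examples have two limitations. The planner in Theorem 4 is adversarial: it uses the history and the true parameters to choose among $\eta$-optimal policies. We do not know whether a planner that sees only the fitted model can produce the tower. The return in Theorem 5 depends on the input as well as the state.

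The proof of Theorem 2 rests on two facts:

1. The current model is accurate on average over all policies run so far.
2. On average over time, each model is accurate for the policy chosen from it.

By the first fact, the model at time $t$ still values the first $s$ policies correctly on average, unless $t$ is far larger than $s$. The planner must come within $\eta$ of that average, and by the second fact it does so in the true system too. So the first $s$ trials act as a teacher until time $t$. The first $t$ trials can then take over, and it no longer matters whether the model is accurate for the original teacher.

Each handover costs $O(\eta+\zeta)$ plus a statistical error, and the statistical errors are summable. It remains to count the handovers. When $\zeta=0$, time can be exponentiated between them. When $\zeta>0$, it can be multiplied by $(2+\eta/\zeta)^2$.

## 6. Bounding the loss of performance

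### 6.1. Accuracy of the model for past and current policies

For a matrix $\Theta'$, define its error on trial $r$ by
$$\ell_r(\Theta')=\min\Big\{1,\ \sigma^{-2}\sum_{h<H}\|(\Theta'-\Theta)z_{r,h}-\Delta_{r,h}\|^2\Big\}.$$
Let $D_r(\Theta')$ be the expectation of this quantity over a fresh trial of $\pi_r$ in the true system. By Lemma 1, the model $\Theta'$ evaluates $\pi_r$ to within $\frac32\sqrt{D_r(\Theta')}$.

**Lemma 6.** *With probability at least $1-\delta$, every refit time $t$ satisfies*
$$\text{(i)}\ \ \sum_{r\le t}D_r(\Theta_t)\lesssim\Gamma(t)+\zeta^2t,\qquad\quad\text{(ii)}\ \sum_{N<r\le t}D_r(\Theta_{\tau(r)})\lesssim\Lambda(t)+\zeta^2t.$$

These are the two facts above. The proof, in Appendix B, splits the regression error into a part caused by noise and a part caused by $\Delta$. Treating them separately keeps dimension factors out of the term $\zeta^2t$.

### 6.2. The learner as its own teacher

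**Lemma 7.** *On the event of Lemma 6, all refit times $s\le t$ satisfy*
$$\bar U_s-\bar U_t\le\eta+c\sqrt{\frac{\Gamma(t)+\zeta^2t}{s}}+c\sqrt{\frac{\Lambda(t)}t}.$$

*Proof.* Take $s<r\le t$ and put $\tau=\tau(r)$, so that $s\le\tau<t$. In the model $\Theta_\tau$, the utility of $\pi_r$ is at least the average utility of $\pi_1,\dots,\pi_s$ minus $\eta$. Apply Lemma 1 to each of these policies, and then Jensen's inequality:
$$U(\pi_r)\ge\bar U_s-\eta-\tfrac32\Big(\frac1s\sum_{j\le s}D_j(\Theta_\tau)\Big)^{1/2}-\tfrac32\sqrt{D_r(\Theta_\tau)}.\tag{2}$$
By Lemma 6(i), the sum over $j$ is at most $c(\Gamma(t)+\zeta^2t)$. Now sum Eqn. (2) over $r$, add $s\bar U_s$, and divide by $t$. By Cauchy–Schwarz and Lemma 6(ii), the last terms contribute at most $c\sqrt{\Lambda(t)/t}+c\zeta$. The term $c\zeta$ is absorbed because $t\ge s$. □

### 6.3. Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* The claim is trivial if $s\le\Lambda(s)$, so we may assume $s\ge3$. Let $\rho=\lceil(2+\eta/\zeta)^2\rceil$, with $\rho=\infty$ if $\zeta=0$. Starting from $s_0=s$, and until $t$ is reached, define
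$$b_j=(s_j/s)^{1/4},\qquad s_{j+1}=\min\big\{t,\ \rho s_j,\ s^{1+\lceil4b_j\rceil}\big\}.$$
These are refit times. The third entry is at least $se^{4b_j}\ge2sb_j^4=2s_j$. So every step except possibly the last at least doubles $s_j$, and $b_j\ge2^{j/4}$ whenever $s_j<t$.

We first bound the cost of a step. We have $s_{j+1}\le s^{6b_j}$, and $L(s^y)\le yL(s)$ for $y\ge1$. Hence $\Gamma(s_{j+1})\le\Lambda(s_{j+1})\le36b_j^2\Lambda(s)$. Also $\zeta\sqrt{s_{j+1}/s_j}\lesssim\eta+\zeta$. Since $s_j=sb_j^4$, Lemma 7 gives
$$\bar U_{s_j}-\bar U_{s_{j+1}}\lesssim\eta+\zeta+b_j^{-1}\sqrt{\Lambda(s)/s}.$$
The last terms sum to $O(\sqrt{\Lambda(s)/s})$.

We next count the steps. At most one uses the first entry of the minimum, and at most $\log(t/s)/\log\rho$ use the second. A step that uses the third has $b_{j+1}\ge s^{b_j}\ge\max\{s,e^{b_j}\}$. If there are $m\ge1$ such steps, then $t\ge\exp^{(m-1)}(s)$, and so $m\le1+\log^*t-\log^*s$. Summing the costs proves Eqn. (1). □

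*Proof of Corollary 3.* For (i), we may assume $\Gamma(N)\le N$. Let $s=dN^2$. Then $L(s)\le2L(N)$ and $\Gamma(s)\le2\Gamma(N)$. Since $k\le N$, we also have $\Lambda(s)/s\le6L(N)/N\le6\Gamma(N)/N$. Apply Lemma 7 from $N$ to $s$, and Theorem 2 from $s$ to $t$.

For (ii), work on the event of Lemma 6. Since $\Lambda(s)/s\to0$, Eqn. (1) gives $\limsup\bar U_s\le\liminf\bar U_t$ along refit times. Between refit times the average moves by $O(k/t)$, so the limit exists. Eqn. (2) with $s=\tau(r)$, together with Lemma 6, shows that the averages of $(U_\infty-U(\pi_r))_+$ tend to zero. The averages of $U_\infty-U(\pi_r)$ also tend to zero, and hence so do those of its absolute value. Finally, let $\delta\to0$. □

## 7. Systems that attain the bound

### 7.1. Approximate planning

Let $\sigma=1$, $\phi\equiv1$, $x_0=0$, $A=0$ and $B=b^\top$, where $b=(1,0)^\top$. The reward is $\mathbf 1\{x>0\}$. An input $u$ in the unit disc then has utility $\Phi(b\cdot u)$.

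Write the fitted slope as $b+\beta$. Since $\Phi$ is increasing and $0.4$-Lipschitz, the input $u$ is $0.4\,G(\beta,u)$-optimal in the fitted model, where
$$G(\beta,u)=\|b+\beta\|-(b+\beta)\cdot u.\tag{3}$$

The planner will lead the learner around the rim of the disc, from the best input to the worst. It alternates two maneuvers. In this subsection and in Appendix C, $N\to\infty$ with everything else fixed, and $o(\cdot)$ and $O(\cdot)$ are meant in probability. After $t$ trials, let $m=\sum_{r\le t}u_r/(t+\lambda)$ be the regularized mean input.

The first maneuver changes the input in a direction that does not expose the slope error.

**Lemma 8** (Moving). *At time $N$ we have $\beta=O(N^{-1/2})$. Suppose that, from a deterministic time $t\ge N$, the learner repeats the input $m+h$, where $h$ is determined by the past and $\beta\cdot h=O(t^{-1/2})$. Then $\beta$ changes by $o(1)$, uniformly over the number of repetitions.*

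The second changes the slope error while hardly changing the input. It takes exponentially long.

**Lemma 9** (Steering). *Let $t\ge N$ be a deterministic refit time at which $\beta$ and the largest past input are $O(1)$. Fix $\beta^\sharp\in\mathbb R^2$. There is a rule for choosing the inputs up to trial $2^{t^3}t$, constant on each batch, with the following properties. Throughout this period the inputs and $m$ stay within $o(1)$ of the initial $m$, and $\beta$ stays within $o(1)$ of the segment from its initial value to $\beta^\sharp$. At the end, $\beta=\beta^\sharp+o(1)$.*

The idea is that every doubling of the data supplies fresh noise with which the input can be correlated. Over $J$ doublings, a fixed total bias can be introduced while the information added about the slope is proportional to $1/J$. Both lemmas are proved in Appendix C.

*Proof of Theorem 4.* Let $K=\lceil7/\eta\rceil$, and let $\vartheta$ be a half turn divided by $K$, so that $\vartheta\le\eta/2\le\frac14$. With $e(a)=(\cos a,\sin a)^\top$, set
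$$v_j=(1-\vartheta^2)\,e(j\vartheta)\quad(0\le j\le K),\qquad\beta_0=0,\qquad\beta_j=\vartheta^{-1}e\big((j-\tfrac12)\vartheta\big)\quad(1\le j\le K).$$
Note that $\beta_j$ is orthogonal to $v_j-v_{j-1}$.

Consider the following script. First move with $h=v_0-m$. Then, for $j=1,\dots,K$, steer to $\beta_j$, and afterwards move with $h$ equal to the projection of $v_j-m$ orthogonal to the current $\beta$. A move begun at time $t$ ends at time $t^2$, by which point $m$ is within $o(1)$ of the repeated input. The last move never ends.

There are a fixed number of phases, and their starting times are deterministic. By induction using Lemmas 8 and 9:

- Throughout move $j$, we have $u=v_j+o(1)$ and $\beta=\beta_j+o(1)$.
- Throughout the steering that follows it, $u=v_j+o(1)$ and $\beta$ is within $o(1)$ of the segment $[\beta_j,\beta_{j+1}]$.

Each $v_j$ is interior to the disc, so all inputs are feasible with probability tending to one.

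We now check that they are $\eta$-optimal. The function $G$ in Eqn. (3) is convex in $\beta$, so it suffices to consider the endpoints of the segments. First, $G(0,v_0)=\vartheta^2$. For a nonzero $\beta\in\{\beta_j,\beta_{j+1}\}$, the component $P$ of $b+\beta$ along $e(j\vartheta)$ lies in $[\frac1{2\vartheta},\frac1\vartheta+1]$, and the orthogonal component has size at most $\frac32$. Hence
$$G(\beta,v_j)\le\frac{(3/2)^2}{2P}+\vartheta^2P\le\tfrac72\vartheta.$$
With probability tending to one, therefore, $0.4\,G\le1.6\,\vartheta<\eta$ at every refit time.

Let the planner follow the script as long as the scripted input is feasible and $\eta$-optimal, and plan exactly otherwise. This planner is always $\eta$-optimal, and with probability tending to one it never leaves the script.

A move followed by a steering phase takes time $t$ to $t^22^{t^6}$, which is at most $\exp^{(2)}(t)$ for large $t$. So the last move starts by time $\exp^{(2K)}(N)$. From then on the utility is $\Phi(-1+\vartheta^2+o(1))\le\Phi(-1)+\eta$. □

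### 7.2. Model error

In the second example a steady wind acts on the system, and the learner attributes it to its own input. It reduces the input, sees the same wind, and concludes that the input is more harmful than it thought.

Let $\sigma=1$, $\phi\equiv0$, $A=B=0$ and $\Delta\equiv-\zeta$. Put $\psi(y)=\Phi(y)-\frac12$, and define
$$(Q,\gamma)=\begin{cases}\big(2,\ \psi(\zeta/2)-\psi(\zeta/4)\big)&\text{if }\eta<\zeta,\\ \big(6\eta/\zeta,\ \eta\big)&\text{if }\eta\ge\zeta.\end{cases}$$
In the first case $\zeta/11\le\gamma\le\zeta/10$. Let $K=\lfloor1/(4\gamma)\rfloor$. In both cases
$$0.15\le K\gamma\le0.25,\qquad K\le6/(\eta+\zeta),\qquad 2\le Q\le(2+\eta/\zeta)^2.\tag{4}$$

Let $v_j=Q^{-j}$ for $0\le j\le K$. The return is $\frac13(R_0(u)+\mathbf 1\{x_1>0\})$, where $R_0(v_j)=1+(K-j)\gamma$ and $R_0=0$ at all other inputs. The teacher plays $v_0=1$, which is optimal. The input $v_K$ is worse by $K\gamma/3\ge\frac1{20}$.

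Write the fitted value of $B$ as $-a$. Let $j(a)$ be the least $j$ with $av_j\le\zeta/2$, or $K$ if there is none.

**Lemma 10.** *If $0<av_K\le2\zeta$, then $v_{j(a)}$ is $\eta$-optimal in the fitted model. It is exactly optimal when $\eta<\zeta$.*

The proof is a direct comparison of the inputs, given in Appendix C. The planner plays $v_{j(a)}$ whenever the lemma applies, and plans exactly otherwise.

*Proof of Theorem 5.* At a refit time let $S=\sum u_r$, $V=\lambda+\sum u_r^2$ and $\mu=S/V$. Then $a=\zeta\mu-V^{-1}\sum u_rw_r$. Since $V\ge N$, inequality (I2) with $x=\zeta N/20$ and $y=\zeta/20$ shows that, with the stated probability,
$$|a/\zeta-\mu|\le0.1\quad\text{at all refit times.}\tag{5}$$
Assume this holds. Initially $0.9\le\mu\le1$. While all inputs are among the $v_j$ we have $\mu\le1/v_K$, and we will see that $\mu$ never decreases. By induction, Lemma 10 therefore applies at every refit time.

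Suppose first that $\mu v_K>\frac23$. Then Eqn. (5) gives $av_K>\zeta/2$, so the learner plays $v_K$. The next value of $\mu$ is a weighted average of $\mu$ and $1/v_K$. Thus $\mu$ does not decrease, and this case persists forever.

Suppose instead that $\mu v_K\le\frac23$. Then the chosen input $u$ satisfies $u\mu\le\frac23$. Indeed, either $u=v_K$, or $au\le\zeta/2$ and Eqn. (5) gives $u\mu\le0.6$. Put $x=ku/S$, which is at most 1 because $S\ge N\ge k$. The batch multiplies $S$ by $1+x$, and it multiplies $V$ by
$$1+xu\mu\le1+\tfrac23x\le(1+x)^{3/4}.$$
So $S^{3/4}/V$ does not decrease, and neither does $\mu$. If this second case still holds at time $t$, then $S\ge tv_K$ gives
$$\frac2{3v_K}\ge\mu\ge0.9\,(S/N)^{1/4}\ge0.9\,(tv_K/N)^{1/4},$$
and hence $t\le NQ^{5K}$. Every trial after $NQ^{5K}+k\le NQ^{6K}$ therefore uses $v_K$. Eqn. (4) completes the proof. □

## A. Proof of Lemma 1

Let $P$ and $\hat P$ be the laws of a trial in the two systems, and let $D=\mathrm E_P\min\{1,X\}$. Define a third law $P'$ as follows. At step $h$ it uses $\hat f$ if the partial sum of $X$ up to and including step $h$ is at most 1, and it uses $f$ otherwise. This partial sum is known before $x_{h+1}$ is drawn.

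The chain rule gives $\mathrm{KL}(P\|P')\le D/2$. By Pinsker's inequality, $P$ and $P'$ are within $\sqrt D/2$ in variational distance. The laws $P'$ and $\hat P$ agree on $\{X\le1\}$. So for every event $E$,
$$P(E)-\hat P(E)\le P(X>1)+(P-P')(E\cap\{X\le1\})\le D+\tfrac12\sqrt D\le\tfrac32\sqrt D.$$
The lemma follows because returns lie in $[0,1]$. □

## B. Proof of Lemma 6

Rescale the state so that $\sigma=1$. Unindexed sums run over the transitions of the first $t$ trials. Let $V_t=\lambda I+\sum zz^\top$, and write $\|E\|_V^2=\operatorname{tr}(EVE^\top)$. Since $\|z\|^2\le2$, we have $\log\det(V_t/\lambda)\le dL(t)$.

**Step 1: splitting the error.** We have $\Theta_t-\Theta=F_t+G_t$, where
$$F_t=\Big(\sum wz^\top-\lambda\Theta\Big)V_t^{-1},\qquad G_t=\Big(\sum\Delta z^\top\Big)V_t^{-1}.$$
Apply (I3) to each row with failure probability $\delta/(3n_S)$, and use $\|\lambda\Theta V_t^{-1}\|_{V_t}^2\le\lambda\|\Theta\|_F^2$. With probability at least $1-\delta/3$,
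$$\|F_t\|_{V_t}^2\lesssim\Gamma(t)\quad\text{for all }t.\tag{6}$$

The matrix $G_t$ minimizes $\sum\|\Delta-Gz\|^2+\lambda\|G\|_F^2$ over $G$. Call the minimum value $M_t$, and note that it is nondecreasing in $t$. The objective equals $M_t+\|G-G_t\|_{V_t}^2$. Setting $G=0$ gives
$$M_t+\|G_t\|_{V_t}^2\le\zeta^2t.\tag{7}$$

**Step 2: part (i).** Eqns. (6) and (7) bound both $\sum_{r\le t}\ell_r(\Theta_t)$ and $\lambda\|\Theta_t-\Theta\|_F^2$ by $c(\Gamma(t)+\zeta^2t)$. In particular, $\Theta_t$ lies in the deterministic Frobenius ball about $\Theta$ of squared radius $c(\Gamma(t)+t)/\lambda$.

Cover this ball by a net $\mathcal C_t$ of mesh $(2tH)^{-1/2}$. The usual volume bound gives
$$\log|\mathcal C_t|\lesssim pL(t)+p\log\Gamma(t)\lesssim\Gamma(t),$$
where we used $\log p\le L(t)$ and $p\log(\Gamma/p)\le\Gamma$.

For a fixed $\Theta'$, the conditional mean of $\ell_r(\Theta')$ given the past is $D_r(\Theta')$. Apply (I1) to each point of $\mathcal C_t$ with failure probability $\delta/(6t^2|\mathcal C_t|)$. With probability at least $1-\delta/3$, for all $t$ and all $\Theta'\in\mathcal C_t$,
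$$\sum_{r\le t}D_r(\Theta')\le2\sum_{r\le t}\ell_r(\Theta')+c\,\Gamma(t).$$
Any two matrices within the mesh of each other satisfy $\ell_r(\Theta')\le2\ell_r(\Theta'')+2/t$, and likewise for $D_r$. Passing from $\Theta_t$ to its nearest net point and back proves (i).

**Step 3: batches of large leverage.** Consider the batch that follows refit time $\tau$. Let $Z$ have its regressors as columns, and let $Y$ have the corresponding values of $\Delta$ as columns. Put $q_\tau=\|V_\tau^{-1/2}Z\|_{\rm op}^2$. For every matrix $E$,
$$\|EZ\|_F^2\le q_\tau\|E\|_{V_\tau}^2.\tag{8}$$
Also $\det V_{\tau+k}\ge(1+q_\tau)\det V_\tau$, so $\sum_{\tau<t}\min\{1,q_\tau\}\le2dL(t)$. The batches with $q_\tau>1$ thus contribute at most $2kdL(t)$ to $\sum_r\ell_r(\Theta_{\tau(r)})$.

**Step 4: the other batches.** A batch with $q_\tau\le1$ contributes at most $2\|F_\tau Z\|_F^2+2\|Y-G_\tau Z\|_F^2$. By Eqns. (6) and (8), the first terms sum to $O(\Gamma(t)dL(t))$. For the second terms, Eqn. (8) gives
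$$\begin{aligned}M_{\tau+k}-M_\tau&=\|G_{\tau+k}-G_\tau\|_{V_\tau}^2+\|Y-G_{\tau+k}Z\|_F^2\\&\ge\|(G_{\tau+k}-G_\tau)Z\|_F^2+\|Y-G_{\tau+k}Z\|_F^2\ \ge\ \tfrac12\|Y-G_\tau Z\|_F^2.\end{aligned}$$
By Eqn. (7), they sum to at most $4M_t\le4\zeta^2t$.

Altogether, $\sum_{N<r\le t}\ell_r(\Theta_{\tau(r)})\lesssim\Lambda(t)+\zeta^2t$. The estimate $\Theta_{\tau(r)}$ is fixed before trial $r$, so one more use of (I1), with failure probability $\delta/3$, proves (ii). □

## C. Proofs for Section 7

For the system of Section 7.1, after $t$ trials put $n=t+\lambda$ and $W_t=\sum_{r\le t}w_r$, and let
$$\bar w=W_t/n,\qquad C=\lambda I+\sum u_ru_r^\top-nmm^\top,\qquad g=\sum(u_r-m)w_r-\lambda b.$$
Eliminating the intercept from the normal equations gives $\beta=C^{-1}g$. After $l$ further trials with input $m+h$ and total noise $\omega_l$, the new values are
$$m'=m+\frac{l}{n+l}h,\qquad C'=C+\frac{nl}{n+l}hh^\top,\qquad g'=g+\frac n{n+l}(\omega_l-l\bar w)h.\tag{9}$$
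In particular, $C$ never decreases.

### C.1. Proof of Lemma 8

The teacher's inputs are IID with nonsingular covariance. At time $N$ this gives $\|C^{-1}\|=O(1/N)$ and $g=O(\sqrt N)$, which proves the first claim. The bound on $\|C^{-1}\|$ persists at all later times.

For the second claim we may assume $h\ne0$. Put $q=h^\top C^{-1}h$ and $y=\bar w+\beta\cdot h$. Since $t$ is deterministic, $W_t\sim\mathcal N(0,t)$, and so $\sqrt n\,y=O(1)$. Eqn. (9) and the Sherman–Morrison formula give
$$\beta'-\beta=\frac{\omega_l-ly}{1+l/n+lq}\,C^{-1}h.$$
Using $\|C^{-1}h\|\le\sqrt{q\|C^{-1}\|}$ and $1/n+q\ge2\sqrt{q/n}$, we obtain
$$\|\beta'-\beta\|\le\|C^{-1}\|^{1/2}\left(\sup_l\frac{\sqrt q\,|\omega_l|}{1+lq}+\frac{\sqrt n\,|y|}2\right).$$
By (I2), conditionally on the past, the supremum exceeds $x$ with probability at most $2e^{-2x^2}$. The right side is therefore $O(N^{-1/2})$. □

### C.2. Proof of Lemma 9

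Let $C,g,\beta$ denote the values at time $t$, and put $v=C(\beta^\sharp-\beta)$, so that $\|v\|=O(t)$. Let $J=t^3$ and $t_j=2^jt$. Define the standard normal variables
$$\xi_j=W_{t_j}/\sqrt{t_j},\qquad\nu_j=(W_{t_{j+1}}-W_{t_j})/\sqrt{t_j}.$$
Block $j$, for $0\le j<J$, consists of trials $t_j+1,\dots,t_{j+1}$. Throughout the block, use the input $m+h_j$, where $m$ is taken at time $t_j$ and
$$h_j=-\frac{(2t_j+\lambda)\,\xi_j}{J\,t_j^{3/2}}\,v.$$
For $N\ge\lambda$ we have $\|h_j\|\le3|\xi_j|\|v\|/(J\sqrt{t_j})$.

By Eqn. (9), the complete block $j$ adds
$$\frac1J\big(\xi_j^2-(1+\lambda/t_j)\xi_j\nu_j\big)\,v$$
to $g$. We control these increments with three observations.

- We have $\operatorname{Cov}(\xi_i^2,\xi_j^2)=2\cdot2^{-|i-j|}$. So the increasing partial sums of $\xi_j^2/J$ end at $1+o(1)$.
- The partial sums of $(1+\lambda/t_j)\xi_j\nu_j/J$ form a martingale with variance at most $4/J$. By Doob's inequality they are uniformly $o(1)$.
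- An incomplete block adds a multiple of $v$ whose coefficient has size at most $Y_j/J$, where $Y_j=3|\xi_j|\big(|\xi_j|+\max_{l\le t_j}|\omega_l|/\sqrt{t_j}\big)$. The moments $\mathrm EY_j^2$ are uniformly bounded, so $\max_jY_j/J=O(J^{-1/2})$.

Hence throughout the period $g'=g+\theta v$, where the scalar $\theta$ is uniformly within $o(1)$ of $[0,1]$ and ends at $1+o(1)$. Equivalently, $g'=C\beta_\theta$ with $\beta_\theta=\beta+\theta(\beta^\sharp-\beta)$.

Meanwhile, at every time in the period,
$$\|C'-C\|\le\sum_jt_j\|h_j\|^2\le\frac{9\|v\|^2}{J^2}\sum_j\xi_j^2=O(t^2/J)=o(1).$$
Since $C'\succeq\lambda I$, it follows that $\beta'-\beta_\theta=C'^{-1}(C-C')\beta_\theta=o(1)$ uniformly. Finally, Cauchy–Schwarz gives
$$\sum_j\|h_j\|\le\Big(\sum_jt_j\|h_j\|^2\Big)^{1/2}\Big(\sum_jt_j^{-1}\Big)^{1/2}=o(1),$$
which bounds the displacement of both $m$ and the inputs. □

### C.3. Proof of Lemma 10

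Multiply all utilities by 3. In the fitted model each $v_j$ has value greater than 1, and every other input has value less than 1. Up to a common constant, the value of $v_j$ is
$$f_j=-j\gamma-\psi(av_j).$$
Let $j=j(a)$. Then $av_j\le2\zeta$, so $\psi(av_j)\le0.8\zeta\le0.08$. Also $\psi(y)\ge\frac13\min\{y,1\}$ for $y\ge0$, by concavity.

*Case $\eta<\zeta$.* Here $f_{i+1}-f_i=\psi(av_i)-\psi(av_i/2)-\gamma$. The function $\psi(y)-\psi(y/2)$ increases on $[0,1]$ and equals $\gamma$ at $y=\zeta/2$. So $f_i$ is nonincreasing for $i\ge j$, and $f_i\le f_j$ for each $i<j$ with $av_i\le1$. If $av_i>1$, then $f_i\le-\frac13<-0.25-0.08\le f_j$. Thus $v_j$ is optimal.

*Case $\eta\ge\zeta$.* We must show that $f_i-f_j\le3\eta$ for all $i$. For $i>j$ the difference is at most $\psi(av_j)\le\eta$. For $i=j-l$ it is at most $l\eta+\eta-\psi(av_{j-l})$, which suffices when $l\le2$. For $l\ge3$, the definition of $j(a)$ gives $av_{j-l}>\frac\zeta2Q^{l-1}=3\eta Q^{l-2}$. Since $Q\ge6$ and $l\eta\le K\gamma\le\frac14$,
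$$\psi(av_{j-l})\ge\min\{6^{l-2}\eta,\tfrac13\}\ge l\eta,$$
so the difference is again at most $\eta$. □
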